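# A Short Proof of the Convergence Rate for Branching and Nested Hyperparameter Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many tuning parameters of a learning algorithm have a meaning only after another parameter has been set. For search spaces of this kind, Zhang et al. (2024) bound the simple regret of $\epsilon$-greedy expected improvement by $\mathcal O(L^{\nu/d}(n/\log n)^{-\nu/d}(\log n)^\alpha)$. Here $L$ counts the categorical settings, $d$ counts the quantitative parameters, and $\nu$ is the Matérn smoothness. Their proof quotes a bound on the prediction variance that rests on multivariate local polynomial reproduction. We give a self-contained proof in which this theory is replaced by one nearby observation and the triangle inequality. It covers every $\nu>0$, allows estimated covariance parameters, and gives $\alpha=0$. We make explicit the usual cone condition on the domain and show that the theorem is false for arbitrary compact domains. We also give a short proof of the accompanying criterion for a valid kernel, which needs a correction when a branch has several nested variables.

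## 1 INTRODUCTION

Training a neural network is expensive, so only a few hyperparameter settings can be tried. Bayesian optimization chooses them by fitting a Gaussian process (GP) to past results and maximizing a criterion such as expected improvement (EI) (Jones et al., 1998). The search space is often conditional. A learning rate applies to every architecture, whereas a width multiplier may apply to only one. The architecture is then called a *branching* parameter and the multiplier a *nested* parameter (Hung et al., 2009).

Zhang et al. (2024) develop a procedure for such spaces, called B&N. Their main convergence result (their Theorem 2) extends a theorem of Bull (2011). The hard step in both is to show that a design with gaps of size $h$ has prediction error of order $h^\nu$. Both papers take this step from Narcowich et al. (2003).

For $\nu<1$ the step is easy, because copying a nearby observation is already accurate enough. For larger $\nu$, the standard proof combines many nearby observations, with bounded weights that reproduce polynomials in $d$ variables. Most of the work goes into showing that such weights exist.

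We show that one nearby observation is enough for every $\nu$. Suppose that the process $Y$ has been observed at $w+u$, and let $\widehat Y$ be its best linear unbiased predictor. For $\nu<2$, consider predicting $Y(w)$ by

$$
Y(w+u)-\tfrac15\big[\widehat Y(w+5u)-\widehat Y(w)\big].
$$

If the bracket held true values, it would cancel the linear term and leave an error of order $|u|^\nu$. Using predicted values adds at most $\frac25s^*$, where $s^*$ is the largest prediction standard deviation. Since $\widehat Y(w)$ is at least as accurate as this competitor, $s^*\le\frac25s^*+Ch^\nu$, which is the required bound. Larger $\nu$ only calls for more predicted values on the same line.

This paper makes three contributions:

1. We prove the variance bound by this argument, with explicit weights that do not depend on the design or the dimension.
2. We deduce the B&N rate, with its dependence on $L$ and with $\alpha=0$, from a union bound and the Lipschitz property of the positive part. No result from scattered data approximation or from earlier analyses of EI is assumed.
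3. We prove a corrected form of the kernel validity criterion by computing one eigenvalue per branch.

## 2 EXPECTED IMPROVEMENT WITH BRANCHING AND NESTED PARAMETERS

### 2.1 Previous Work on Convergence Rates

For quantitative inputs and exact evaluations, Bull (2011) shows that the minimax simple regret over a ball in a Matérn reproducing kernel Hilbert space (RKHS) has order $n^{-\nu/d}$. He also shows that EI mixed with uniform sampling attains this order up to logarithms. His plan, followed by Zhang et al. (2024) and by us, is to let the random points fill the domain and then examine one EI step. Steps 1–3 in Appendix A.2 are a shortened form of his argument.

The variance bound goes back to Wu and Schaback (1993), who compare the optimal predictor with a polynomial-reproducing one and estimate a Fourier integral. Later treatments obtain the weights from Markov's polynomial inequality, norming sets and duality (Jetter et al., 1999; Narcowich et al., 2003; Wendland, 2005, Chapters 3 and 11). The recent exposition of Kanagawa et al. (2025, Appendix A.4) also starts from local polynomial reproduction. Other analyses of random exploration use information gain (Salgia et al., 2023) or Sobolev sampling inequalities (Kim et al., 2026).

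According to Wang et al. (2026, Section 1.1), Vázquez and Petit have obtained the rate $n^{-\nu/d}$ for EI with a fixed prior. The setting here differs in that the process variance is estimated. The estimate can be zero, and EI can then vanish identically.

Our variance argument borrows three classical ideas. The comparison with a competitor through a spectral integral is that of Wu and Schaback. The weights are those of Richardson extrapolation (Richardson and Gaunt, 1927). Absorbing a small multiple of a supremum is familiar from inequalities of Landau–Kolmogorov and Marchaud (1927) type, and from norming-set proofs. The simplification comes from using the optimal predictor inside its own competitor, so that the extrapolation nodes need not be design points.

### 2.2 The Gaussian Process Model

Write an input as $x=(w,\ell)$. The quantitative part $w$ lies in a compact set $W\subset\mathbb R^d$. The label $\ell=(\mathbf z,\mathbf v)$ is one of the $L$ joint settings of the branching variables $z_1,\dots,z_q$ and their nested variables. Let $\mathcal X$ be the set of inputs. The correlation function is

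$$
R(x,x')=R_\theta(w-w')\,T(\ell,\ell'),\qquad T(\ell,\ell)=1. \tag{1}
$$

The Matérn kernel with smoothness $\nu>0$ and length-scales $\theta$ is

$$
R_\theta(u)=\int e^{\mathrm i\xi\cdot u}\rho_\theta(\xi)\,d\xi,\qquad 
\rho_\theta(\xi)=\theta_1\cdots\theta_d\,\rho(\theta_1\xi_1,\dots,\theta_d\xi_d),
$$

where $\rho$ is the probability density proportional to $(1+|\xi|^2)^{-\nu-d/2}$. The coordinatewise version, with $\rho\propto\prod_i(1+\xi_i^2)^{-\nu-1/2}$, is also allowed.

Fix bounds $0<\theta_i^L\le\theta_i\le\theta_i^U$. Uniformly in such $\theta$,

$$
\int_{|\xi|>\tau}\rho_\theta(\xi)\,d\xi\le A\tau^{-2\nu}\quad(\tau>0),
\qquad \rho_{\theta^U}\le\kappa\rho_\theta, \tag{2}
$$

for a constant $A$ and $\kappa=\prod_i\theta_i^U/\theta_i^L$. The first inequality follows by integrating the tail of $\rho$. The second holds because $\rho$ decreases in each $|\xi_i|$.

**Definition 1** (Zhang et al., 2024). For qualitative variables and parameters $\gamma_k,\phi^b_{kj}\ge0$, let $T=T_1\otimes\dots\otimes T_q$, where the entries of $T_k$ are

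$$
\begin{cases}
\exp(-\gamma_k), & z_k\ne z_k',\\[2pt]
\exp\big(-\sum_{j=1}^{m_k}\phi^b_{kj}\mathbf 1\{v_j^b\ne v_j'^{\,b}\}\big), & z_k=z_k'=b.
\end{cases}
$$

**Theorem 1.** *Let the $j$th variable nested in $z_k=b$ have $g^b_{kj}$ levels, and put $a^b_{kj}=e^{-\phi^b_{kj}}+(1-e^{-\phi^b_{kj}})/g^b_{kj}$. The kernel (1) is symmetric and positive semidefinite if*

$$
\prod_{j=1}^{m_k}a^b_{kj}\ge e^{-\gamma_k}\qquad\text{for all }k,b. \tag{3}
$$

*It is strictly positive definite if these inequalities are strict and all $\phi^b_{kj}>0$.*

**Remark 1.** With one nested variable per branch, (3) is the condition in Theorem 1 of Zhang et al. (2024). With several, they require only $a^b_{kj}\ge e^{-\gamma_k}$ for each $j$. Section 3.1 shows that this is insufficient. The convergence result below holds for any correlation matrix $T$.

### 2.3 Convergence Results

Let $\mathcal H$ be the RKHS of (1) with $\theta=\theta^U$. The objective satisfies $\|f\|_{\mathcal H}\le S$. We observe $y_i=f(x_i)$ and write $y_t^*=\max_{i\le t}y_i$.

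The working GP has mean $m(x)^\top\beta$, with $\beta$ unknown. The regressors $m$ may be absent, constant (as in Bull's analysis), or any polynomials in $w$ with coefficients depending on $\ell$. Remark 3 treats other means. Fix an integer $r\ge\lfloor\nu\rfloor$ that bounds the degrees of the regressors.

Given a design $x_1,\dots,x_t$ and correlation parameters, let $Y$ be this GP with unit variance. Its best linear unbiased predictor $\widehat Y(x)=\sum_i\omega_i(x)Y(x_i)$ minimizes the error variance among linear predictors whose error has mean zero for every $\beta$. Put

$$
s_t(x)=\operatorname{sd}\big(Y(x)-\widehat Y(x)\big),\qquad \widehat f_t(x)=\sum_i\omega_i(x)y_i .
$$

The process $Y$ is auxiliary: its variances are always computed with the design and parameters held fixed. For a scale $\sigma_t$ and a standard normal variable $Z$,

$$
\mathrm{EI}_t(x)=\mathbb E_Z\big(\widehat f_t(x)+\sigma_ts_t(x)Z-y_t^*\big)_+ .
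$$

**Definition 2** ($\epsilon$-greedy B&N). Fix $0<\epsilon<1$, $\bar\sigma\ge0$ and $\lambda\ge1$. Start from $n_0\ge1$ points on which the regressors have full column rank. After $t\ge n_0$ evaluations:

1. Choose, by any rule, length-scales $\theta_t\in[\theta^L,\theta^U]$, a scale $\sigma_t\in[0,\bar\sigma]$, and a correlation matrix $T^{(t)}$ with $\lambda T^{(t)}-T$ positive semidefinite.
2. Toss an independent coin. With probability $\epsilon$, draw $x_{t+1}$ uniformly from $\mathcal X$. Otherwise take any maximizer of $\mathrm{EI}_t$.

If $T$ is held fixed, one can take $\lambda=1$. A finite $\lambda$ also exists if $T$ is estimated within a compact set of positive definite matrices. Set

$$
B=S\sqrt{\kappa\lambda}.
$$

The maximum likelihood scale and the modified scale used by Zhang et al. both satisfy $\sigma_t\le B$, as we check in Appendix A.2.

We assume the interior cone condition, the standard hypothesis for the variance bounds cited above, in the following form.

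**(C)** There is $\delta>0$ such that, for every $w\in W$, the set $W$ contains the convex hull of $w$ and some closed ball of radius $\delta$.

Boxes, convex bodies and their finite unions satisfy (C). Zhang et al. mention only compactness, but Section 3.2 shows that compactness alone does not give their rate.

**Theorem 2.** *Under (C), the procedure in Definition 2 satisfies, for all $n\ge4n_0$,*

$$
\sup_{\|f\|_{\mathcal H}\le S}\mathbb E\Big\{\max_{\mathcal X}f-y_n^*\Big\}
\le C\,(B+\bar\sigma)\,L^{\nu/d}\Big(\frac n{\log n}\Big)^{-\nu/d}, \tag{4}
$$

*where $C$ depends only on $W,\nu,r,\theta^L$ and $\epsilon$. Almost surely, the same bound holds without the expectation for all sufficiently large $n$.*

**Remark 2.** This is Theorem 2 of Zhang et al. (2024) with $\alpha=0$, and hence with every $\alpha\ge0$. Their display has the opposite sign and conditions on the data, while their proof averages over the design. We bound the magnitude of the regret in both senses.

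## 3 TWO EXAMPLES

These examples explain the hypotheses. The proofs do not use them.

### 3.1 Several Nested Variables in a Branch

Take two branches, each with two binary nested variables. Let every $e^{-\phi}$ equal $1/2$, and let $e^{-\gamma}=2/3$. Each $a^b_{kj}$ equals $3/4>e^{-\gamma}$, so the condition of Zhang et al. holds. However, the vector with entries $1/4$ on one branch and $-1/4$ on the other gives the quadratic form

$$
2\Big(\frac9{16}-\frac23\Big)=-\frac5{24}<0 .
$$

### 3.2 A Domain with a Cusp

Take $L=1$, the radial Matérn kernel, and

$$
W=\{w\in\mathbb R^2:0\le w_1\le1,\ 0\le w_2\le w_1^2\}.
$$

Use a constant mean, independent uniform initial points, and either of the two estimated scales. When EI vanishes identically, break the tie uniformly, as Bull (2011) suggests.

Let $\chi\ge0$ be smooth and supported in the unit disc, with $\chi(0)=1$. Put $f_a(w)=c\,a^\nu\chi(w/a)$ for $0<a\le1$. The squared RKHS norm of $f_a$ is at most a constant times $\int|\mathcal Ff_a(\xi)|^2(1+|\xi|^2)^{\nu+1}d\xi$, where $\mathcal F$ is the Fourier transform (Bull, 2011, Lemmas 1 and 2). By rescaling, this is bounded uniformly in $a$. So $\|f_a\|_{\mathcal H}\le S$ for a small fixed $c>0$.

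While all observations are zero, EI vanishes and the next point is uniform. A uniform point hits the support of $f_a$ with probability at most $a^3$. For $a=(2n)^{-1/3}$, all $n$ points therefore miss it with probability at least $1/2$. The worst-case expected regret is at least $\frac c2(2n)^{-\nu/3}$, which eventually exceeds $n^{-\nu/2}$ times any power of $\log n$.

## 4 CONCLUSIONS AND OPEN PROBLEMS

The B&N rate follows from the optimality of the linear predictor, an extrapolation identity on a line, and a union bound. The variance argument takes place within one categorical setting, where $T(\ell,\ell)=1$. The factor $L^{\nu/d}$ arises because the random points are shared among $L$ settings.

The argument bounds the prediction error everywhere, and so it retains the factor $(\log n)^{\nu/d}$ caused by the largest gap in a random design. It does not treat noisy evaluations, or nested variables with a continuum of values. In the latter case $L$ is infinite, and a rate would have to reflect the dimension and smoothness of each branch.

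## A PROOFS

### A.1 Proof of Theorem 1

Fix $k$, put $c=e^{-\gamma_k}$, and let $J$ denote an all-ones matrix of the appropriate size. Grouping rows by branch gives

$$
T_k=cJ+\operatorname{diag}_b(U_b-cJ),\qquad 
U_b=\bigotimes_j\Big[e^{-\phi^b_{kj}}J+(1-e^{-\phi^b_{kj}})I\Big].
$$

This is a variant of the block decomposition of Roustant et al. (2020). The matrix $U_b$ is positive semidefinite. If it has $N_b$ rows, the all-ones vector is an eigenvector with eigenvalue $N_b\prod_ja^b_{kj}$. Subtracting $cJ$ lowers this eigenvalue by $N_bc$ and changes nothing on the orthogonal complement. So (3) makes $T_k$ positive semidefinite, and the strict hypotheses make it positive definite.

A Gram matrix of (1) at distinct inputs is a principal submatrix of $K\otimes T_1\otimes\dots\otimes T_q$, where $K$ is the Gram matrix of $R_\theta$ at the distinct quantitative parts. Since $\rho_\theta>0$, the matrix $K$ is positive definite. Both claims follow. ∎

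### A.2 Proof of Theorem 2

A *cell* of side $h$ is a set $Q\times\{\ell\}$, where $Q\subset W$ is a closed cube of the grid $h\mathbb Z^d$. Put $h_0=\delta/(5^r\sqrt d)$. The constants $C_1,C_2,C_3$ depend only on $W,\nu,r$ and $\theta^L$.

**Lemma 1.** *If $0<h\le h_0$ and every cell of side $h$ contains one of $x_1,\dots,x_t$, then $\sup_{\mathcal X}s_t\le C_1h^\nu$ for all admissible correlation parameters.*

*Proof.* Let $s^*=\sup_{\mathcal X}s_t$ and $e=Y-\widehat Y$. We have $s^*<\infty$, because the ordinary least squares predictor is unbiased and has bounded weights on $\mathcal X$.

*The weights.* Define $c_0=1,c_1,\dots,c_r$ by $\sum_kc_kz^k=\prod_{j=1}^r(1-z/5^j)$. The signs of the $c_k$ alternate, so evaluating at $z=5^j$ and at $z=-1$ gives

$$
\sum_{k=0}^rc_k5^{kj}=0\quad(1\le j\le r),\qquad 
\sum_{k=1}^r|c_k|\le e^{1/4}-1<\frac13. \tag{5}
$$

*The line.* Fix $x=(w,\ell)$, and let $D$ be the ball given by (C). Shrink $D$ towards $w$ by the factor $\zeta=\sqrt d\,h/\delta\le5^{-r}$. The resulting ball lies in $W$ and has radius $\sqrt d\,h$, so it contains a grid cube. Hence there is a design point $(w+u,\ell)$ with $u=\zeta(w'-w)$ for some $w'\in D$. In particular, $|u|\le\zeta\operatorname{diam}W$. Since $5^r\zeta\le1$, the points

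$$
x^{(k)}=(w+5^ku,\ell),\qquad 0\le k\le r,
$$

all belong to $\mathcal X$. Set

$$
\Delta=\sum_{k=0}^rc_k\big[Y(x^{(k)})-Y(x)\big].
$$

Along this line the mean of $Y$ is a polynomial of degree at most $r$. By (5), $\Delta$ has mean zero.

*The variance of $\Delta$.* The function $\psi(\tau)=\sum_kc_k(e^{\mathrm i5^k\tau}-1)$ is bounded. By (5), its derivatives of orders $0,\dots,r$ vanish at zero. Thus $|\psi(\tau)|^2\le C_2\min(1,|\tau|^{2r+2})$. Let $\xi$ have density $\rho_{\theta_t}$. All the points share the label $\ell$, so (2) gives

$$
\begin{aligned}
\operatorname{Var}\Delta=\mathbb E|\psi(\xi\cdot u)|^2
&\le C_2\int_0^1\mathbb P\big\{(|\xi||u|)^{2r+2}>\tau\big\}\,d\tau\\
&\le C_2A|u|^{2\nu}\int_0^1\tau^{-\nu/(r+1)}\,d\tau .
\end{aligned}
$$

The last integral is finite because $r+1>\nu$. Hence $\operatorname{sd}\Delta\le C_3h^\nu$.

*The competitor.* Since $x^{(0)}$ is a design point,

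$$
\widetilde Y=Y(x^{(0)})+\sum_{k=1}^rc_k\big[\widehat Y(x^{(k)})-\widehat Y(x)\big]
$$

is linear in $Y(x_1),\dots,Y(x_t)$. Its error is

$$
Y(x)-\widetilde Y=\sum_{k=1}^rc_k\big[e(x^{(k)})-e(x)\big]-\Delta,
$$

which has mean zero for every $\beta$. The optimality of $\widehat Y(x)$, the triangle inequality and (5) give

$$
s_t(x)\le\operatorname{sd}\big(Y(x)-\widetilde Y\big)\le\tfrac23s^*+C_3h^\nu .
$$

Taking the supremum over $x$ yields $s^*\le3C_3h^\nu$. ∎

We now prove the theorem.

**Step 1: the prediction error for $f$.** Let $R=R_{\theta^U}T$ be the kernel of $\mathcal H$, and let $R^{(t)}=R_{\theta_t}T^{(t)}$ be the fitted kernel. By (2) and Definition 2,

$$
\kappa\lambda R^{(t)}-R=(\kappa R_{\theta_t}-R_{\theta^U})\,\lambda T^{(t)}+R_{\theta^U}\,(\lambda T^{(t)}-T)
$$

is positive semidefinite. For any finitely many points $x_i'$ and numbers $b_i$, the Cauchy–Schwarz inequality in $\mathcal H$ therefore gives

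$$
\Big|\sum_ib_if(x_i')\Big|\le S\,\Big\|\sum_ib_iR(\cdot,x_i')\Big\|_{\mathcal H}
\le B\operatorname{sd}\Big(\sum_ib_iY(x_i')\Big). \tag{6}
$$

In particular, $|f|\le S$ and $|f-\widehat f_t|\le Bs_t$.

Inequality (6) also bounds the estimated scales. Let $\mathbf y$, $\mathbf M$ and $\mathbf R$ be the data vector, the regressor matrix and the fitted correlation matrix. Taking $b=\mathbf R^{-1}\mathbf y$ gives $\mathbf y^\top\mathbf R^{-1}\mathbf y\le B^2$, with the Moore–Penrose inverse if $\mathbf R$ is singular. The modified estimate

$$
\sigma_t^2=\min_\beta(\mathbf y-\mathbf M\beta)^\top\mathbf R^{-1}(\mathbf y-\mathbf M\beta)
$$

is thus at most $B^2$. The maximum likelihood estimate is smaller by a factor $t$.

**Step 2: the random points reach every cell.** Define $p$ and $h$ by

$$
p=\frac{4(3+\nu/d)\log n}{\epsilon n},\qquad h^d=pL\operatorname{vol}(W).
$$

Then $h^\nu$ is a constant multiple of $(L\log n/n)^{\nu/d}$. If $h>h_0$, the regret is at most $2S\le2B(h/h_0)^\nu$, which proves (4). Assume from now on that $h\le h_0$.

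Each cell has uniform probability $p$, so there are at most $1/p\le n$ cells. Put $N=\lceil n/2\rceil$. Let $G_n$ be the event that the uniform draws among steps $n_0+1,\dots,N$ reach every cell, and that at least one of steps $N+1,\dots,n$ maximizes EI. Since $N-n_0\ge n/4$,

$$
\mathbb P(G_n^c)\le n(1-\epsilon p)^{n/4}+\epsilon^{\lfloor n/2\rfloor}
\le n^{-2-\nu/d}+\epsilon^{\lfloor n/2\rfloor}. \tag{7}
$$

**Step 3: one EI step suffices.** On $G_n$, choose $N\le t<n$ such that $x_{t+1}$ maximizes $\mathrm{EI}_t$. Lemma 1 applies to the realized design and parameters. The positive part is 1-Lipschitz and $\mathbb E|Z|\le1$, so for every $x$,

$$
\big|\mathrm{EI}_t(x)-(f(x)-y_t^*)_+\big|\le(B+\bar\sigma)s_t(x)\le\eta,
\qquad \eta:=C_1(B+\bar\sigma)h^\nu .
$$

If $x^*$ maximizes $f$, it follows that

$$
f(x^*)-y_t^*\le\mathrm{EI}_t(x^*)+\eta\le\mathrm{EI}_t(x_{t+1})+\eta\le(y_{t+1}^*-y_t^*)+2\eta .
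$$

Thus $f(x^*)-y_n^*\le2\eta$ on $G_n$. The regret never exceeds $2S$, so its expectation is at most $2\eta+2S\,\mathbb P(G_n^c)$. Together with (7), this proves (4).

Finally, $G_n$ depends only on the coin tosses and uniform draws, and not on $f$. The bounds in (7) are summable, so the Borel–Cantelli lemma gives the almost sure statement for all $f$ in the ball at once. ∎

**Remark 3** (other means). A known continuous mean $\mu$ is covered by applying (6) to $f-\mu$, assuming $\|f-\mu\|_{\mathcal H}\le S$. The crude regret bound $2S$ becomes $2S+2\sup|\mu|$.

Arbitrary regressors in $\mathcal H$ are also covered when the initial design is fixed. In that case $\Delta$ has mean $v^\top\beta$, and (6) applied to each regressor gives $|v|=\mathcal O(h^\nu)$. In Lemma 1, replace $\widetilde Y$ by $\widetilde Y-v^\top\widetilde\beta$, where $\widetilde\beta$ is the least squares estimator from the initial design. This restores unbiasedness and adds $\mathcal O(h^\nu)$ to the standard deviation. The constant in (4) then depends also on the regressors and the initial design.
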